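# FINITE-SHOT QUANTUM FEDERATED LEARNING: A ONE-STEP PROOF OF NONCONVEX STATIONARITY UNDER PROXIMAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the nonconvex stationarity theorem of Anonymous (2026) for quantum federated learning with proximal local updates. The original proof, like the shortest earlier argument known to us, treats a communication round as one large gradient step. It must therefore control correlated sums of client drift and measurement noise. Our proof examines a single local step, completes one square, and telescopes. It needs no update decomposition, no martingale sum, and no estimate across local steps. It also weakens the stepsize condition $\beta\eta_t\mathcal T\le 1/6$ to $\beta\eta_t\le 1/3$, where $\mathcal T$ is the number of local steps, and divides the direct noise term by three. All other constants are preserved. The heterogeneity-explicit and partial-participation bounds follow with the same improvements.

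## 1 INTRODUCTION

Stationarity of the server model can be proved one local step at a time, although the server moves only once per round. This matters because the difficulty of the usual analysis comes from combining local steps. Measurement noise at one step affects the drift at later steps, so the two are correlated when summed over a round. Within a single step, the drift is determined by the past and the noise is conditionally centered.

The main result of Anonymous (2026), their Theorem 3.11, bounds a weighted average of the squared gradient norm at the server models. The bound consists of the initial objective gap, a client-drift term, and an oracle-variance term. Its proof decomposes the update of an entire round and estimates the pieces.

We instead follow the average of the client models, as in Stich (2019) and Yu et al. (2019). The obstacle is that descent along this average naturally controls the gradient $\mathbf u$ at the average, whereas the theorem concerns the gradient $\mathbf a$ at the last server model. Converting one bound into the other afterward loses a constant factor. We avoid the conversion. If $\mathbf v$ is the conditional mean of the update direction, the one-step descent inequality produces the left side of the identity

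$$
-2\langle \mathbf u,\mathbf v\rangle+\tfrac13\|\mathbf v\|^2
=-\|\mathbf a\|^2+\|\mathbf v-\mathbf a\|^2+\tfrac32\|\mathbf u-\mathbf a\|^2-\tfrac16\|3(\mathbf u-\mathbf a)+2\mathbf v\|^2. \tag{1}
$$

The right side contains the desired gradient, two terms controlled by client drift, and a square that can be discarded. The drift coefficient $5/2$ of the theorem appears as $1+3/2$.

The paper makes three contributions.

- **A one-step proof.** The theorem is the sum of one inequality over all local steps. The complete proof is Appendix B.1.
- **A stronger statement.** The stepsize condition of the theorem no longer involves the number of local steps, and its noise coefficient falls from $3$ to $1$.
- **Both extensions.** We recover Corollary 3.12 and Theorem 3.15 of Anonymous (2026), without assuming any lemma of that paper.

Table 1 compares the available arguments, and Section 4 gives the details.

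**Table 1:** Proofs of drift-explicit stationarity. Steps (R1)–(R4) are unrolling the round, separating correlated drift and noise, proving orthogonality of the noise across steps, and applying Cauchy–Schwarz across steps. Coefficients are normalized as in (5).

| Argument | Gradient measured at | Needs (R1)–(R4) | Stepsize condition used | Drift and noise coefficients |
|---|---|---|---|---|
| Anonymous (2026) | Server model | Yes | $\beta\eta_t\mathcal T\le1/6$ | $5/2$ and $3$ |
| Wang et al. (2020), as adapted in Section 4 | Server model | Yes | $\beta\eta_t\mathcal T\le1/2$ | $1$ and $2$ |
| Yu et al. (2019), for $\mu_t=0$ | Client average | No | $\beta\eta_t\le1$ | Bounds a different quantity |
| **This paper** | **Server model** | **No** | $\beta\eta_t\le1/3$ | $5/2$ and $1$ |

## 2 PRELIMINARIES

There are $K$ clients with objectives $F_k:\mathbb R^d\to\mathbb R$ and weights $p_k\ge0$ summing to one. The global objective is $F:=\sum_kp_kF_k$, and all norms are Euclidean. In round $t$, client $k$ starts from the server model, $\boldsymbol\theta_k^{(t,0)}=\boldsymbol\theta^{(t)}$, and takes $\mathcal T\ge1$ steps

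$$
\boldsymbol\theta_k^{(t,\tau+1)}=\boldsymbol\theta_k^{(t,\tau)}-\eta_t\big[\mathbf g_k^{(t,\tau)}+\mu_t\mathbf d_k^{(t,\tau)}\big],
\qquad
\mathbf d_k^{(t,\tau)}:=\boldsymbol\theta_k^{(t,\tau)}-\boldsymbol\theta^{(t)}. \tag{2}
$$

Here $\mathbf g_k^{(t,\tau)}$ is a stochastic gradient. The initial model and the schedules $\eta_t>0$ and $\mu_t\ge0$ are deterministic. This is FedProx (Li et al., 2020) with a stochastic-gradient local solver, and it reduces to FedAvg (McMahan et al., 2017) when $\mu_t=0$.

Define the client average and the drift energy by

$$
\overline{\boldsymbol\theta}^{(t,\tau)}:=\sum_kp_k\boldsymbol\theta_k^{(t,\tau)},
\qquad
\overline D_{t,\tau}:=\sum_kp_k\,\mathbb E\|\mathbf d_k^{(t,\tau)}\|^2.
$$

Thus $\overline{\boldsymbol\theta}^{(t,0)}=\boldsymbol\theta^{(t)}$. Under full participation, the next server model is $\boldsymbol\theta^{(t+1)}=\overline{\boldsymbol\theta}^{(t,\mathcal T)}$. Stationarity after $T\ge1$ rounds is measured by

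$$
\mathcal G_T:=\frac1{H_T}\sum_{t=0}^{T-1}\eta_t\mathcal T\,\mathbb E\|\nabla F(\boldsymbol\theta^{(t)})\|^2,
\qquad H_T:=\sum_{t=0}^{T-1}\eta_t\mathcal T.
$$

## 3 QUANTUM FEDERATED LEARNING

### 3.1 LOCAL VARIATIONAL QUANTUM CLASSIFIER

In Anonymous (2026), each client trains a circuit with $d_q$ quantum parameters. It estimates gradients by the parameter-shift rule, with mini-batch size $B$ and $S_{k,t}$ shots per shifted circuit. Their theorem depends on the circuit only through the assumptions below, with the variance bound

$$
\sigma_{k,t}^2=\frac{\sigma_{\mathrm{mb},k}^2}{B}+\frac{c_{\mathrm{ps},k}\,d_q}{S_{k,t}}
$$

for client-dependent constants $\sigma_{\mathrm{mb},k}^2$ and $c_{\mathrm{ps},k}$. We allow any deterministic finite bounds $\sigma_{k,t}^2$ and write $\overline\sigma_t^2:=\sum_kp_k\sigma_{k,t}^2$.

### 3.2 CONVERGENCE ANALYSIS

The following three assumptions hold throughout.

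**Assumption 3.1 (Lower-bounded objective).** *We have $F\ge F^\star>-\infty$. Write $\Delta_F:=F(\boldsymbol\theta^{(0)})-F^\star$.*

**Assumption 3.2 ($\beta$-smoothness).** *Each $\nabla F_k$ is $\beta$-Lipschitz.*

**Assumption 3.3 (Stochastic-gradient oracle).** *Let $\mathcal F_{t,\tau}$ be the history before the oracle calls at step $\tau$ of round $t$. For all $k,t,\tau$,*

$$
\mathbb E\big[\mathbf g_k^{(t,\tau)}\mid\mathcal F_{t,\tau}\big]=\nabla F_k(\boldsymbol\theta_k^{(t,\tau)}),
\qquad
\mathbb E\big[\|\mathbf g_k^{(t,\tau)}-\nabla F_k(\boldsymbol\theta_k^{(t,\tau)})\|^2\mid\mathcal F_{t,\tau}\big]\le\sigma_{k,t}^2.
$$

Different clients may have dependent errors. By induction in (2), all iterates are square integrable. Since $F$ grows at most quadratically, every expectation below is finite.

The only result we quote is the quadratic upper bound for a function with $\beta$-Lipschitz gradient (Nesterov, 2004, Lemma 1.2.3):

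$$
F(\mathbf x+\mathbf z)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf z\rangle+\tfrac\beta2\|\mathbf z\|^2
\qquad\text{for all }\mathbf x,\mathbf z\in\mathbb R^d. \tag{3}
$$

**Descent at a single local step.** Each step of the client average already controls the gradient at the server model.

**Lemma 3.4 (One-step descent).** *If $\beta\eta_t\le1/3$, then for $0\le\tau<\mathcal T$,*

$$
\eta_t\,\mathbb E\|\nabla F(\boldsymbol\theta^{(t)})\|^2
\le2\,\mathbb E\big[F(\overline{\boldsymbol\theta}^{(t,\tau)})-F(\overline{\boldsymbol\theta}^{(t,\tau+1)})\big]
+\tfrac52\eta_t(\beta+\mu_t)^2\,\overline D_{t,\tau}+\beta\eta_t^2\overline\sigma_t^2. \tag{4}
$$

**Nonconvex stationarity under full participation.** Summing (4) gives the main theorem.

**Theorem 3.5 (Full participation).** *Suppose that all clients participate and $\beta\eta_t\le1/3$ for every $t$. Then, for every $T\ge1$,*

$$
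\mathcal G_T\le\frac{2\Delta_F}{H_T}+\frac1{H_T}\sum_{t=0}^{T-1}\Big[\tfrac52\eta_t(\beta+\mu_t)^2\sum_{\tau=0}^{\mathcal T-1}\overline D_{t,\tau}+\beta\eta_t^2\mathcal T\,\overline\sigma_t^2\Big]. \tag{5}
$$

**Remark 3.6 (Recovery of the original theorem).** Theorem 3.11 of Anonymous (2026) is (5) with the last term multiplied by $3$. Its hypothesis $\beta\eta_t\mathcal T\le1/6$ implies $\beta\eta_t\le1/3$, so Theorem 3.5 contains it. The original statement also assumes bounded second moments of the stochastic gradients and $\eta_t\le1/(\beta+\mu_t)$. Neither is needed here, and neither appears in their appendix version, Theorem C.29.

**Explicit heterogeneity dependence.** For $\gamma_t>0$, put

$$
\rho_t:=(1+\gamma_t)(1-\eta_t\mu_t+\eta_t\beta)^2,
\qquad
\Phi_t:=\sum_{\tau=0}^{\mathcal T-1}\sum_{r=0}^{\tau-1}\rho_t^r.
$$

**Corollary 3.7 (Heterogeneity-explicit bound).** *In the setting of Theorem 3.5, suppose that $\sum_kp_k\|\nabla F_k-\nabla F\|^2\le\zeta^2$ everywhere. Suppose also that $\eta_t\mu_t\le1$ and $5\eta_t^2(\beta+\mu_t)^2\Phi_t(1+1/\gamma_t)\le\mathcal T$ for every $t$. Then $\mathcal G_T\le\frac4{H_T}\big(\Delta_F+\sum_{t=0}^{T-1}\mathcal R_t\big)$, where*

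$$
\mathcal R_t:=\tfrac12\beta\eta_t^2\mathcal T\,\overline\sigma_t^2+\tfrac54\eta_t^3(\beta+\mu_t)^2\Phi_t\big[(1+1/\gamma_t)\zeta^2+\overline\sigma_t^2\big].
$$

Since $\eta_t\le1/(\beta+\mu_t)$ implies $\eta_t\mu_t\le1$, this contains Corollary 3.12 of Anonymous (2026), in which the first coefficient of $\mathcal R_t$ is $3/2$.

**Partial client participation.** Let $p_k=1/K$ with $K\ge2$, and fix $1\le m\le K$. As in the original analysis, (2) and Assumption 3.3 describe a trajectory for every client, including those not selected. Given $\boldsymbol\theta^{(t)}$, the server draws a uniform $m$-element subset $\mathcal S^{(t)}$ independently of these trajectories. It then sets $\boldsymbol\theta^{(t+1)}=\frac1m\sum_{k\in\mathcal S^{(t)}}\boldsymbol\theta_k^{(t,\mathcal T)}$.

**Theorem 3.8 (Partial participation).** *Under this sampling rule, if $\beta\eta_t\le1/3$ for every $t$, then (5) holds after adding*

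$$
\frac{\beta c_m}{H_T}\sum_{t=0}^{T-1}\overline D_{t,\mathcal T},
\qquad c_m:=\frac{K-m}{m(K-1)},
$$

*to its right side.*

This contains Theorem 3.15 of Anonymous (2026), for the reasons in Remark 3.6.

## 4 COMPARISON OF PROOFS

The original proof consists of Lemmas C.21, C.22, C.24 and C.26 and Theorem C.29 of Anonymous (2026), in their equations (154)–(196). Established techniques already shorten it. The shortest version known to us adapts the polarization argument of Wang et al. (2020). We outline it for comparison only.

**The round-level argument.** Fix $t$ and put $h=\eta_t\mathcal T$ and $\mathbf a=\nabla F(\boldsymbol\theta^{(t)})$. Let $\mathbf v_\tau$ and $\mathbf e_\tau$ be the conditional mean and the noise of the averaged direction at step $\tau$. Write $\widehat{\mathbf v}$ and $\widehat{\mathbf e}$ for their averages over the round.

- **(R1)** Unroll the round to obtain $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-h(\widehat{\mathbf v}+\widehat{\mathbf e})$.
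- **(R2)** Since $\widehat{\mathbf v}$ and $\widehat{\mathbf e}$ may be correlated, separate them by $\|\widehat{\mathbf v}+\widehat{\mathbf e}\|^2\le2\|\widehat{\mathbf v}\|^2+2\|\widehat{\mathbf e}\|^2$. By (3) and polarization, the expected change in $F$ is then at most
$$
-\tfrac h2\mathbb E\|\mathbf a\|^2+\tfrac h2\mathbb E\|\widehat{\mathbf v}-\mathbf a\|^2-h(\tfrac12-\beta h)\mathbb E\|\widehat{\mathbf v}\|^2+\beta h^2\mathbb E\|\widehat{\mathbf e}\|^2.
$$
- **(R3)** Prove that the noise terms at different steps are orthogonal, so that $\mathbb E\|\widehat{\mathbf e}\|^2=\mathcal T^{-2}\sum_\tau\mathbb E\|\mathbf e_\tau\|^2$.
- **(R4)** Apply Cauchy–Schwarz across steps to get $\|\widehat{\mathbf v}-\mathbf a\|^2\le\mathcal T^{-1}\sum_\tau\|\mathbf v_\tau-\mathbf a\|^2$.

One then assumes $\beta h\le1/2$, bounds each $\mathbf e_\tau$ and $\mathbf v_\tau-\mathbf a$, and telescopes.

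**What is removed.** Our proof keeps the single-step bounds and the telescoping, and omits all of (R1)–(R4). In exchange, it uses (1) in place of polarization and applies the Lipschitz bound to one more vector. The result has the same structure as the standard proof for single-machine stochastic gradient descent (Ghadimi & Lan, 2013). Because (3) is applied with stepsize $\eta_t$ rather than $\eta_t\mathcal T$, the restriction on $\mathcal T$ disappears too.

**Scope.** The round-level argument has a smaller drift coefficient within its narrower stepsize range. Ours has a smaller noise coefficient, and both imply the original theorem. The drift term in (5) still depends on $\mathcal T$, so the weaker stepsize condition does not by itself give a faster rate.

## 5 CONCLUSION

The stationarity theorem for finite-shot proximal federated learning is a telescoping sum of one-step inequalities. Completing the square around the server gradient removes the need to analyze the accumulated update of a round. It also gives a weaker stepsize condition and a smaller direct finite-shot term.

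## A RELATED WORK

**Round-level analyses.** Applying smoothness between consecutive server models is the usual route to stationarity at those models (Wang et al., 2020; Yang et al., 2021). A recent descent inequality of this kind is Lemma 4 of Wang et al. (2026), which allows a more general noise model and assumes $\beta\eta_t\mathcal T\le1/2$. Ngo et al. (2026) and Anonymous (2026) take this route in the quantum setting.

**Averaged and perturbed iterates.** The client average is an established tool (Stich, 2019), inspired by the perturbed-iterate method of Mania et al. (2017). The closest proof to ours is that of Yu et al. (2019, Theorem 1). Inequality (6) below is essentially their first step, with a proximal term added. In the notation of (1), they go on to bound $\|\mathbf u\|^2$ and discard a negative multiple of $\|\mathbf v\|^2$. Transferring their bound through

$$
\|\mathbf a\|^2\le(1+\epsilon)\|\mathbf u\|^2+(1+1/\epsilon)\|\mathbf u-\mathbf a\|^2
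$$

replaces $2\Delta_F$ by $2(1+\epsilon)\Delta_F$, so it does not recover the theorem. Identity (1) uses the discarded term to make the transfer with no loss in this coefficient.

**Positioning of the present work.** Identity (1) combines polarization and Young's inequality, both standard. Analyses of biased gradient descent measure the gradient at the moving iterate (Ajalloeian & Stich, 2020). Error-feedback analyses descend along a virtual sequence and measure it at the oracle's query point (Stich & Karimireddy, 2019). Our contribution is to measure it at a third point, the last server model, and to observe that this alone proves the theorem. The drift recursion in Appendix B.2 and the conditioning argument in Appendix B.3 follow Anonymous (2026), and the sampling identity is classical (Cochran, 1977). We reprove them for completeness.

## B ADDITIONAL DETAILS ON THE CONVERGENCE ANALYSIS

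### B.1 One-Step Descent and Nonconvex Stationarity

*Proof of Lemma 3.4.* Fix $(t,\tau)$ and omit these indices from the local quantities. Put $\mathbf x=\overline{\boldsymbol\theta}^{(t,\tau)}$, $\mathbf x^+=\overline{\boldsymbol\theta}^{(t,\tau+1)}$, and

$$
\mathbf a=\nabla F(\boldsymbol\theta^{(t)}),\qquad
\mathbf u=\nabla F(\mathbf x),\qquad
\mathbf v=\sum_kp_k\big[\nabla F_k(\boldsymbol\theta_k)+\mu\mathbf d_k\big].
$$

By (2), $\mathbf x^+=\mathbf x-\eta(\mathbf v+\mathbf e)$, where $\mathbf e=\sum_kp_k[\mathbf g_k-\nabla F_k(\boldsymbol\theta_k)]$. Given $\mathcal F_{t,\tau}$, the vectors $\mathbf x,\mathbf u,\mathbf v$ are fixed, and $\mathbf e$ has mean zero. By convexity, its conditional second moment is at most $\overline\sigma^2$. Hence (3) and $\beta\eta\le1/3$ give

$$
\frac2\eta\,\mathbb E\big[F(\mathbf x^+)-F(\mathbf x)\big]
\le\mathbb E\big[-2\langle\mathbf u,\mathbf v\rangle+\tfrac13\|\mathbf v\|^2\big]+\beta\eta\overline\sigma^2. \tag{6}
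$$

Identity (1) holds because the first two terms on its right side sum to $\|\mathbf v\|^2-2\langle\mathbf a,\mathbf v\rangle$, and the last two sum to $-2\langle\mathbf u-\mathbf a,\mathbf v\rangle-\frac23\|\mathbf v\|^2$.

Since $\mathbf x-\boldsymbol\theta^{(t)}=\sum_kp_k\mathbf d_k$ and $\mathbf a=\sum_kp_k\nabla F_k(\boldsymbol\theta^{(t)})$, smoothness bounds both $\|\mathbf u-\mathbf a\|$ and $\|\mathbf v-\mathbf a\|$ by $(\beta+\mu)\sum_kp_k\|\mathbf d_k\|$. Dropping the last square in (1) and using convexity, we obtain

$$
-2\langle\mathbf u,\mathbf v\rangle+\tfrac13\|\mathbf v\|^2
\le-\|\mathbf a\|^2+\tfrac52(\beta+\mu)^2\sum_kp_k\|\mathbf d_k\|^2. \tag{7}
$$

Substituting (7) into (6) and multiplying by $\eta$ gives (4). □

*Proof of Theorem 3.5.* Sum (4) over $0\le\tau<\mathcal T$ and $0\le t<T$. The left side becomes $H_T\mathcal G_T$. Since $\overline{\boldsymbol\theta}^{(t,0)}=\boldsymbol\theta^{(t)}$ and $\overline{\boldsymbol\theta}^{(t,\mathcal T)}=\boldsymbol\theta^{(t+1)}$, the objective values telescope to $2\,\mathbb E[F(\boldsymbol\theta^{(0)})-F(\boldsymbol\theta^{(T)})]\le2\Delta_F$. Divide by $H_T$. □

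### B.2 Explicit Heterogeneity Dependence

*Proof of Corollary 3.7.* Given $\mathcal F_{t,\tau}$, the vector $\mathbf d_k^{(t,\tau+1)}$ has mean $(1-\eta_t\mu_t)\mathbf d_k^{(t,\tau)}-\eta_t\nabla F_k(\boldsymbol\theta_k^{(t,\tau)})$ and total variance at most $\eta_t^2\sigma_{k,t}^2$. By smoothness and $\eta_t\mu_t\le1$, the norm of this mean is at most

$$
(1-\eta_t\mu_t+\eta_t\beta)\|\mathbf d_k^{(t,\tau)}\|+\eta_t\|\nabla F_k(\boldsymbol\theta^{(t)})\|.
$$

Square this bound using $(y+z)^2\le(1+\gamma_t)y^2+(1+1/\gamma_t)z^2$, add the variance, take expectations, and average over clients. Because

$$
\sum_kp_k\|\nabla F_k\|^2=\|\nabla F\|^2+\sum_kp_k\|\nabla F_k-\nabla F\|^2\le\|\nabla F\|^2+\zeta^2,
$$

the result is

$$
\overline D_{t,\tau+1}\le\rho_t\overline D_{t,\tau}+C_t,
\qquad
C_t:=\eta_t^2\Big[(1+1/\gamma_t)\big(\mathbb E\|\nabla F(\boldsymbol\theta^{(t)})\|^2+\zeta^2\big)+\overline\sigma_t^2\Big].
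$$

As $\overline D_{t,0}=0$, it follows that $\sum_{\tau<\mathcal T}\overline D_{t,\tau}\le\Phi_tC_t$.

Insert this into (5) and multiply by $H_T$. The coefficient of $\mathbb E\|\nabla F(\boldsymbol\theta^{(t)})\|^2$ on the right is $\frac52\eta_t^3(\beta+\mu_t)^2\Phi_t(1+1/\gamma_t)$, which is at most $\eta_t\mathcal T/2$ by hypothesis. Therefore

$$
H_T\mathcal G_T\le2\Delta_F+\tfrac12H_T\mathcal G_T+2\sum_{t=0}^{T-1}\mathcal R_t,
$$

and rearranging proves the claim. □

### B.3 Partial Client Participation

*Proof of Theorem 3.8.* Fix $t$, and let $\mathbb E_{\mathcal S}$ denote expectation conditional on $\boldsymbol\theta^{(t)}$ and all $K$ client endpoints. Put

$$
\mathbf z_k=\mathbf d_k^{(t,\mathcal T)}-\frac1K\sum_j\mathbf d_j^{(t,\mathcal T)},
\qquad
\boldsymbol\varepsilon=\boldsymbol\theta^{(t+1)}-\overline{\boldsymbol\theta}^{(t,\mathcal T)}=\frac1m\sum_{k\in\mathcal S^{(t)}}\mathbf z_k.
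$$

Each client is selected with probability $m/K$, and each pair with probability $m(m-1)/(K(K-1))$. Since $\sum_k\mathbf z_k=\mathbf 0$, we have $\mathbb E_{\mathcal S}\boldsymbol\varepsilon=\mathbf 0$ and $\sum_{j\ne k}\langle\mathbf z_j,\mathbf z_k\rangle=-\sum_k\|\mathbf z_k\|^2$. Thus

$$
\mathbb E_{\mathcal S}\|\boldsymbol\varepsilon\|^2
=\frac1{m^2}\Big[\frac mK-\frac{m(m-1)}{K(K-1)}\Big]\sum_k\|\mathbf z_k\|^2
=\frac{c_m}K\sum_k\|\mathbf z_k\|^2
\le\frac{c_m}K\sum_k\|\mathbf d_k^{(t,\mathcal T)}\|^2.
$$

Applying (3) at $\overline{\boldsymbol\theta}^{(t,\mathcal T)}$ and taking expectations gives

$$
\mathbb EF(\boldsymbol\theta^{(t+1)})\le\mathbb EF(\overline{\boldsymbol\theta}^{(t,\mathcal T)})+\tfrac\beta2c_m\overline D_{t,\mathcal T}.
$$

Lemma 3.4 does not use the aggregation rule, so it still applies. When (4) is summed over round $t$, the objective values contribute

$$
2\,\mathbb E\big[F(\boldsymbol\theta^{(t)})-F(\overline{\boldsymbol\theta}^{(t,\mathcal T)})\big]
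\le2\,\mathbb E\big[F(\boldsymbol\theta^{(t)})-F(\boldsymbol\theta^{(t+1)})\big]+\beta c_m\overline D_{t,\mathcal T}.
$$

Sum over $t$, use $F\ge F^\star$, and divide by $H_T$. □
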